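# The Fourth Weight in Low-rank Matrix Recovery with Subspace Prior Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimates of the column and row spaces of a low-rank matrix cut it into four blocks, and weighted nuclear norm minimization gives each block a weight. The weights are usually tied by the product rule $w_1w_4=w_2w_3$. We ask whether this rule costs measurements, and find that the answer depends on the principal angles. When every angle is $0^\circ$ or $90^\circ$, the matrix analogue of a partly correct support, the optimal weights obey a different rule, $w_1^2+w_4^2=w_2^2+w_3^2$, at every matrix size. At low rank we obtain these weights and their Gaussian measurement threshold in closed form. Unless a prior is only as accurate as chance, they beat every regularizer of the form $\|AZB\|_*$. In contrast, when all angles lie strictly between $0^\circ$ and $90^\circ$ and the rank $r$ is small, any violation of the product rule costs order $nr$ extra measurements.

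**Index Terms.** Conic integral geometry, matrix sensing, optimal transport, subspace prior information.

## I. Introduction

Low-rank matrix recovery asks for a matrix $X$ of rank $r$ given $m$ linear measurements $y=\mathcal A(X)$. Often one also has estimates $\widetilde{\mathcal U},\widetilde{\mathcal V}$ of the column space $\mathcal U$ and the row space $\mathcal V$ of $X$. Daei, Amini and Haddadi [1] assume that the principal angles between the true and estimated spaces are known, and study

$$\mathsf P_w:\qquad \min_Z\ \|h_w(Z)\|_*\quad\text{s.t.}\quad \mathcal A(Z)=y,$$

where

$$h_w(Z)=w_1P_{\widetilde{\mathcal U}}ZP_{\widetilde{\mathcal V}}+w_2P_{\widetilde{\mathcal U}}ZP_{\widetilde{\mathcal V}^\perp}+w_3P_{\widetilde{\mathcal U}^\perp}ZP_{\widetilde{\mathcal V}}+w_4P_{\widetilde{\mathcal U}^\perp}ZP_{\widetilde{\mathcal V}^\perp}.$$

They set $w_4=w_2w_3/w_1$ and tune the other three weights to reduce the number of Gaussian measurements.

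### A. Motivations and Questions

The product rule gives $h_w$ the form $Z\mapsto AZB$, which preserves rank. It is also a restriction. For example, it excludes $w_1=w_2=w_3<w_4$, which penalizes only the complement of the estimated tangent space. Weighted $\ell_1$ minimization has no such restriction.

Does a free fourth weight ever lower the required number of measurements? If it does, what replaces the product rule?

### B. Notation

We allow $n\times\bar n$ matrices and any fixed number of blocks. Barred symbols refer to the row space. Fix orthogonal decompositions $\mathbb R^n=\bigoplus_iE_i$ and $\mathbb R^{\bar n}=\bigoplus_j\bar E_j$, with projections $P_i,Q_j$ of ranks $n_i,\bar n_j$. For positive weights $w=(w_{ij})$ put

$$Z_{ij}=P_iZQ_j,\qquad h_w(Z)=\sum_{i,j}w_{ij}Z_{ij},\qquad f_w(Z)=\|h_w(Z)\|_*.$$

The *setting of* [1] has $n=\bar n$ and two blocks on each side. There $E_1=\widetilde{\mathcal U}$ and $\bar E_1=\widetilde{\mathcal V}$ have dimension $r'\ge r$, and $(w_1,w_2,w_3,w_4)=(w_{11},w_{12},w_{21},w_{22})$.

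We call $w$ a *product* weight if $w_{ij}^2=a_ib_j$, and *Pythagorean* if $w_{ij}^2=x_i+y_j$. For two blocks these conditions read $w_1w_4=w_2w_3$ and $w_1^2+w_4^2=w_2^2+w_3^2$.

The columns of $U$ and $V$ are orthonormal bases of $\mathcal U$ and $\mathcal V$. We write $\|\cdot\|$ for the spectral or Euclidean norm, and $\operatorname{sgn}Z$ for $Z$ with its nonzero singular values replaced by $1$. The symbol $G$ denotes a standard Gaussian element of the matrix space at hand, and $g$ an independent standard normal variable.

### C. Contributions

1. *A rule that replaces the product rule.* For angles in $\{0^\circ,90^\circ\}$, every optimal weight is Pythagorean. Product weights are strictly suboptimal unless one prior is exactly as accurate as chance. This holds for the exact statistical dimension at finite size (Theorem 1).
2. *Closed forms.* At low rank, let $r_i$ and $\bar r_j$ be the dimensions of the parts of $\mathcal U$ and $\mathcal V$ in each block. The asymptotically unique optimal weights and their threshold are (Theorem 2)
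$$w_{ij}^{*2}=\sqrt{\frac{n_i}{r_i}}+\sqrt{\frac{\bar n_j}{\bar r_j}},\qquad m^*\sim r(n+\bar n)+\Big(\sum_i\sqrt{n_ir_i}+\sum_j\sqrt{\bar n_j\bar r_j}\Big)^2.\tag{1}$$
3. *A lower bound for all two-sided weightings.* No regularizer $\|AZB\|_*$ closes the gap, even with arbitrary invertible $A$ and $B$ (Theorem 3).
4. *Cases where the product rule is right.* If the angles on each side are equal, the fourth weight never helps, for any measurement operator (Theorem 4). If all angles are intermediate and the rank is low, it always hurts (Theorem 5).

### D. Intuition

- The angles do not say how $X$ pairs the directions of $\mathcal U$ with those of $\mathcal V$. For angles in $\{0^\circ,90^\circ\}$, the worst pairing solves a transport problem with payoff $w_{ij}^2$.
- If all worst pairings avoid some block, the weight of that block can be raised for free, and raising it helps. At the optimum all pairings are therefore equally hard, which is the Pythagorean rule.
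- For intermediate angles, a non-product $h_w$ doubles the rank of $X$. At low rank this costs more than the extra freedom can gain.

### E. Applications

Angles in $\{0^\circ,90^\circ\}$ arise in subspace tracking when some factors persist and the others are replaced by orthogonal ones. They also arise when each factor is supported on one of several known groups of coordinates, or is even or odd under a known reflection.

This structure is exact and non-generic, but the gain is stable. If a matrix lies within Frobenius distance $\varepsilon$ of one with this structure, the difference can be treated as noise. The noise-aware version of $\mathsf P_w$ then has error $O(\varepsilon)$ once $m$ exceeds the threshold by a fixed factor [9, Cor. 3.3].

### F. Roadmap

Section II gives the definitions. Section III computes the threshold, and Section IV optimizes it. Section V gives examples, Section VI discusses earlier work, Section VII states the lemmas, and Section VIII concludes. All proofs are in the Appendix.

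## II. Preliminaries

### A. Principal angles between subspaces

Put

$$r_i=\dim P_i\mathcal U,\qquad d_i=n_i-r_i,\qquad R=\sum_ir_i,$$

and define $\bar r_j,\bar d_j,\bar R$ from $\mathcal V$ in the same way. With two blocks, the principal angles $\theta_k$ are defined by the eigenvalues $\cos^2\theta_k$ of $U^TP_1U$. The principal vectors form an orthonormal basis of $\mathcal U$ that diagonalizes this matrix. Thus $r_1$ counts the angles below $90^\circ$, and $r_2$ counts those above $0^\circ$.

We distinguish three kinds of prior.

- *Split:* $R=\bar R=r$. For two blocks, every angle is $0^\circ$ or $90^\circ$.
- *Oblique* (two blocks): every angle lies in $(0^\circ,90^\circ)$, so $R=\bar R=2r$.
- *Isoclinic:* $U^TP_iU=c_i^2I$ and $V^TQ_jV=\bar c_j^2I$ with all $c_i,\bar c_j>0$. For two blocks, the prior is oblique and the angles on each side are equal.

### B. Descent cones and statistical dimension

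For a norm $f$ and $X\ne0$, let $\mathcal D(f,X)$ be the cone of directions $H$ with $f(X+tH)\le f(X)$ for some $t>0$. Minimizing $f$ recovers $X$ uniquely if and only if $\mathcal D(f,X)\cap\ker\mathcal A=\{0\}$ [9]. The statistical dimension of this cone is

$$\delta(f,X)=\mathbb E\operatorname{dist}^2\big(G,\operatorname{cone}\partial f(X)\big).$$

Statistical dimension is monotone under inclusion of cones and does not depend on the ambient space. For Gaussian $\mathcal A$, recovery succeeds if $m\ge\delta+\lambda$ and fails if $m\le\delta-\lambda$, each with probability at least $1-4\exp(-\lambda^2/(8\delta+8\lambda))$ [8, Thm. 7.1].

### C. Optimality criterion

Let $\mathcal X$ consist of all matrices whose column and row spaces are images of $\mathcal U,\mathcal V$ under orthogonal maps that preserve each block. For two blocks, $\mathcal X$ is the set of rank-$r$ matrices with the given principal angles. Define

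$$m(w)=\sup_{X\in\mathcal X}\delta(f_w,X),\qquad m^*=\inf_wm(w),\qquad m^\times=\inf_{w\text{ product}}m(w).$$

Since $f_w$ is invariant under these orthogonal maps, the supremum may be taken over $X=UMV^T$ with $M$ invertible.

## III. The Measurement Threshold for Successful Recovery

Let $\mathcal N$ be the space of matrices whose columns are orthogonal to every $P_i\mathcal U$ and whose rows are orthogonal to every $Q_j\mathcal V$. It is invariant under $h_w$, and its blocks have sizes $d_i\times\bar d_j$. Let $\mathcal B$ be its spectral unit ball. For a compact convex $\mathcal K\subset\mathcal N$ containing $0$, and for nonnegative weights $v$, put

$$\Delta[\mathcal K]=\mathbb E\min_{t\ge0}\big\{(g-t)^2+\operatorname{dist}^2(G,t\mathcal K)\big\},\qquad \Delta(v)=\Delta[h_v(\mathcal B)].$$

Also put $\kappa=n\bar n-(n-R)(\bar n-\bar R)-1$ and

$$T(w)=\max\Big\{\sum_{i,j}\pi_{ij}w_{ij}^2:\ \pi\ge0,\ \sum_j\pi_{ij}\le r_i,\ \sum_i\pi_{ij}\le\bar r_j\Big\}.$$

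When $R=\bar R$, the maximum is attained with all row and column constraints tight, and linear programming duality gives

$$T(w)=\min\Big\{\sum_ir_ix_i+\sum_j\bar r_jy_j:\ x_i+y_j\ge w_{ij}^2\Big\}.\tag{2}$$

In that case $T(w)=\sum_ir_ix_i+\sum_j\bar r_jy_j$ whenever $w_{ij}^2=x_i+y_j$.

**Proposition 1.** *Let $X=UMV^T$ and $\rho=\|h_w(\operatorname{sgn}h_w(X))\|_F$. Then $\rho^2\le T(w)$ and*

$$\delta(f_w,X)\le\kappa+\Delta(w/\rho),$$

*with equality if $\operatorname{rank}h_w(X)=R=\bar R$. For a split prior,*

$$m(w)=\kappa+\Delta\big(w/\sqrt{T(w)}\big).\tag{3}$$

Proof. See Appendix D.

By the *low-rank regime* we mean $n\to\infty$, $r/n\to0$, and

$$\frac{n_i}n\to\alpha_i,\qquad\frac{\bar n_j}n\to\bar\alpha_j,\qquad\frac{r_i}r\to\beta_i,\qquad\frac{\bar r_j}r\to\bar\beta_j,$$

where these limits are positive and $\sum_i\beta_i=\sum_j\bar\beta_j=1$. The rank may stay bounded. For two blocks, the last condition says that all but $o(r)$ angles are $0^\circ$ or $90^\circ$.

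Let $T_\infty$ be $T$ with $\beta,\bar\beta$ in place of $(r_i),(\bar r_j)$. For probability vectors $p,q$ define

$$\Phi_w(p,q)=\sum_i\sqrt{\alpha_ip_i\sum_j\frac{q_j}{w_{ij}^2}}+\sum_j\sqrt{\bar\alpha_jq_j\sum_i\frac{p_i}{w_{ij}^2}},\qquad\tau(w)=\max_{p,q}\Phi_w(p,q).\tag{4}$$

Put $\Psi(w)=\tau(w)^2T_\infty(w)$, and $\Psi(w)=\infty$ if $w\neq0$ has a zero entry. Since $\tau(w)\ge(\sqrt{\alpha_i}+\sqrt{\bar\alpha_j})/w_{ij}$, the function $\Psi$ is continuous with values in $(0,\infty]$.

**Proposition 2.** *In the low-rank regime, if positive weights $w^{(n)}$ converge to $w\ne0$, then*

$$\frac{m(w^{(n)})-r(n+\bar n)}{nr}\longrightarrow\Psi(w).$$

Proof. See Appendix E.

## IV. How to Find Optimal Weights

### A. Split priors

**Theorem 1.** *Let the prior be split, with $1\le r_i<n_i$ and $1\le\bar r_j<\bar n_j$ for all $i,j$. Then $m^*$ is attained by positive weights, and every optimal weight is Pythagorean. If the ratios $r_i/n_i$ are not all equal and the ratios $\bar r_j/\bar n_j$ are not all equal, then $m^*<m^\times$.*

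Proof. See Appendix F.

In the setting of [1], equal ratios mean $\sum_k\cos^2\theta_k=rr'/n$. This is the mean overlap of $\mathcal U$ with a random subspace of dimension $r'$.

**Theorem 2.** *In the low-rank regime, $m^*$ satisfies (1), and the weights $w^*$ in (1) give $m(w^*)=m^*+o(nr)$. Any weights with $m(w)=m^*+o(nr)$ satisfy*

$$\frac{w}{\max_{i,j}w_{ij}}-\frac{w^*}{\max_{i,j}w^*_{ij}}\to0.$$

*The limit of $(m^\times-m^*)/(nr)$ exists. It is positive if and only if neither $\beta_i/\alpha_i$ nor $\bar\beta_j/\bar\alpha_j$ is constant.*

Proof. See Appendix G.

One might try to close the gap with weight matrices that are not scalar on each block. Define

$$m^{\rm gen}=\inf_{A,B\text{ invertible}}\ \sup_{X\in\mathcal X}\ \delta(\|A\cdot B\|_*,X).$$

**Theorem 3.** *For split priors in the low-rank regime, $m^{\rm gen}=m^\times+o(nr)$.*

Proof. See Appendix H.

### B. Intermediate angles

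**Theorem 4.** *Let the prior be isoclinic. Given $w$, put $N=(c_iw_{ij}\bar c_j)$ and define the product weight*

$$\widehat w_{ij}^{\,2}=\frac{[(NN^T)^{1/2}]_{ii}}{c_i^2}\cdot\frac{[(N^TN)^{1/2}]_{jj}}{\bar c_j^2}.$$

*For every linear $\mathcal A$ and every $X\in\mathcal X$, if $\mathsf P_w$ recovers $X$ uniquely, then so does $\mathsf P_{\widehat w}$. Moreover $m^*=m^\times$.*

Proof. See Appendix I.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. In the setting of [1], for every oblique prior with $r\le cn$ and every non-product $w$,*

$$m(w)\ge m^\times+c\,nr.$$

*If $r/n\to0$ and $r'/n\to\alpha\in(0,1)$, then such weights satisfy*

$$\liminf\frac{m(w)}{nr}\ge6+4\sqrt{\alpha(1-\alpha)}.\tag{5}$$

Proof. See Appendix J.

**Remark 1.** The unweighted threshold is $(6+o(1))nr$. So in the range of (5), an arbitrarily small violation of the product rule is worse for exact recovery than discarding the prior.

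## V. Numerical Examples

The numbers in this section are evaluations of proved formulas.

Take $n=10$ and $r=r'=3$, a size used in the experiments of [1], with angles $(0^\circ,0^\circ,90^\circ)$ on both sides. The ratios in Theorem 1 are $2/3$ and $1/7$. Hence the fourth weight strictly lowers the threshold already at this size.

Next let $r/n\to0$ and $r'/n\to\alpha\in(0,1)$. On each side, let a fraction $e\in(0,1)$ of the angles be $90^\circ$ and the rest $0^\circ$. Then

$$\lim\frac{m^*}{nr}=2+4\Big(\sqrt{\alpha(1-e)}+\sqrt{(1-\alpha)e}\Big)^2,\qquad\lim\frac{m^{\rm gen}}{nr}\ge2+2(1-\alpha)(e+\sqrt e).\tag{6}$$

See Appendix K. As $\alpha\downarrow0$, the thresholds divided by $nr$ are as follows.

| Fraction $e$ | No weights | Any $\lVert AZB\rVert_*$ | Pythagorean weights |
|---|---|---|---|
| 0.01 | 6 | at least 2.22 | 2.04 |
| 0.09 | 6 | at least 2.78 | 2.36 |
| 0.25 | 6 | at least 3.50 | 3.00 |
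| 0.49 | 6 | at least 4.38 | 3.96 |

The excess over $2nr$ falls from order $\sqrt e$ to order $e$. In the same limit the optimal weights become proportional to $(0,1,1,\sqrt2)$, whatever the value of $e$.

## VI. Related Works and Key Differences

Regularizers $\|AZB\|_*$ were used to encode prior information in [2] and [3]. Recovery guarantees were proved in [4]. In [5] and [6], each direction of the prior gets its own weight. All of these fall under Theorem 3 when the angles are known but the principal vectors are not.

López [7] shrinks the component of $Z$ in a general subspace of matrices. This is the closest earlier use of a non-product weighting that we know. That work gives sufficient conditions for matrix completion. Optimal regularizers under restricted isometry criteria are studied in [12].

The closest work is [1], which introduced the question of minimizing the statistical dimension over $w$. The main differences are these.

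- We optimize all four weights, and compare the result with the product family.
- We use the exact statistical dimension, whereas [1] minimizes an upper estimate numerically.
- The analysis in [1] takes the singular vectors of $X$ to be the principal vectors. We allow every $X$ with the given angles. No result of [1] is used in our proofs.

Split priors are the analogue of the block-sparsity priors of weighted $\ell_1$ minimization [11]. With a single block, (1) reduces to the known constant $2r(n+\bar n+\sqrt{n\bar n})$ [10].

Several tools are borrowed. Formula (4) is the dual form of Lehner's formula for the spectral edge [14], [15]. Stein's identity and Gaussian functional inequalities are standard for conic projections [8], [19]. Theorem 4 uses the Grothendieck–Haagerup factorization of Schur multipliers [17]. It also uses the fact that a majorant touching at $X$ has a smaller descent cone there [18].

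## VII. Useful Lemmas

### A. Monotonicity in each weight

Raising one weight need not enlarge the set $h_v(\mathcal B)$. It nevertheless lowers $\Delta$.

**Lemma 1.** *Let all $d_i,\bar d_j\ge1$.*

*(a) $\Delta$ is Lipschitz on the nonnegative weights. At positive $v$ it is differentiable, and*

$$v_{ij}\frac{\partial\Delta}{\partial v_{ij}}=-2\,\mathbb E\langle Y_{ij},G_{ij}-Y_{ij}\rangle<0,\tag{7}$$

*where $(t,Y)$ is the projection of $(g,G)$ onto the cone $\mathcal C_v=\{(t,h_v(W)):W\in\mathcal N,\ \|W\|\le t\}$.*

*(b) If the set $I_0$ of zero entries of $v$ is nonempty, then $\Delta(v+s\mathbf 1_{I_0})\le\Delta(v)-cs$ for some $c>0$ and all small $s>0$.*

Proof. See Appendix A.

### B. Spectral analysis of large random matrices

In this subsection $w$ is fixed and positive. The blocks of $G$ have sizes $d_i\times\bar d_j$, with $d_i/n\to\alpha_i\ge0$ and $\bar d_j/n\to\bar\alpha_j\ge0$. We use the following case of Girko's theorem; see [13, Thms. 2.4 and 2.5].

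**Fact 1.** *Let all $\alpha_i,\bar\alpha_j>0$ and $\Gamma=h_w^{-1}(G)/\sqrt n$. There are probability measures $\nu_i,\bar\nu_j$ on $[0,\infty)$ such that the empirical eigenvalue distributions of $\Gamma\Gamma^T$ and $\Gamma^T\Gamma$ converge in probability to the normalizations of $\sum\alpha_i\nu_i$ and $\sum\bar\alpha_j\bar\nu_j$. For nonreal $z$, the functions $x_i=\int\frac{z\,\nu_i(d\lambda)}{z^2-\lambda}$ and $y_j=\int\frac{z\,\bar\nu_j(d\lambda)}{z^2-\lambda}$ satisfy*

$$z=\frac1{x_i}+\sum_j\frac{\bar\alpha_jy_j}{w_{ij}^2},\qquad z=\frac1{y_j}+\sum_i\frac{\alpha_ix_i}{w_{ij}^2}.\tag{8}$$

**Lemma 2.** *Let $1\le s=o(n)$.*

*(a) We have $\mathbb E\|h_w^{-1}(G)\|^2\le(\tau(w)^2+o(1))n$ and $\Delta(w/\sqrt s)\le(\tau(w)^2+o(1))ns$.*

*(b) Let all $\alpha_i,\bar\alpha_j>0$. Let $\mathcal K_n\ni0$ be compact convex sets such that*

$$\mathbb E\operatorname{dist}^2(G,t\mathcal K_n)\ge\mathbb E\operatorname{dist}^2(G,t\,h_w(\mathcal B))\quad\text{for all }t\ge0.\tag{9}$$

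*Then $\Delta[\mathcal K_n/\sqrt s]\ge(\tau(w)^2-o(1))ns$. In particular this lower bound holds for $\Delta(w/\sqrt s)$.*

Proof. See Appendix B.

### C. Two-sided weightings

**Lemma 3.** *Let $A,B\succ0$, $f=\|A\cdot B\|_*$, $X=UMV^T$, and $\mathcal T^\perp=\{Y:U^TY=0,\ YV=0\}$. Put $C=(U^TA^2U)^{1/2}$, $\bar C=(V^TB^2V)^{1/2}$, $O=\operatorname{sgn}(CM\bar C)$ and*

$$Y_X=A^2UC^{-1}O\bar C^{-1}V^TB^2.$$

*Every $Y\in\partial f(X)$ satisfies $Y-Y_X\in\mathcal T^\perp$ and $\|A^{-1}YB^{-1}\|\le1$. Moreover,*

$$\delta(f,X)\le r(n+\bar n-r)+\|Y_X\|_F^2\ \mathbb E\|A^{-1}GB^{-1}\|^2.\tag{10}$$

Proof. See Appendix C.

## VIII. Conclusion

For split priors the optimal weights are Pythagorean. At low rank they have the closed form (1), and they improve on every two-sided weighting unless a prior is at chance level. The product rule loses nothing for isoclinic priors, and it is necessary for oblique priors of low rank.

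Three questions remain open: angle profiles with substantial fractions of both extreme and intermediate angles, non-isoclinic oblique priors of large rank, and uniqueness of the optimal weights at finite size.

## Appendix: Proofs of the Main Results and Lemmas

### A. Proof of Lemma 1

(a) Write $\zeta=(g,G)$, with Euclidean length $|\zeta|$. Then $\Delta(v)=\mathbb E\,\phi(v)$, where

$$\phi(v)=\min_{\|W\|\le t}\big\{(g-t)^2+\|G-h_v(W)\|_F^2\big\}.$$

A projection onto a cone is no longer than $\zeta$, so we may impose $t\le|\zeta|$. Then $\|W\|_F\le\sqrt n|\zeta|$, and also $\phi\le|\zeta|^2$. It follows that

$$|\phi(v)-\phi(v')|\le2\sqrt n\,|\zeta|^2\max_{i,j}|v_{ij}-v'_{ij}|.$$

For positive $v$ the minimizer is unique. Danskin's theorem gives $\partial\phi/\partial v_{ij}=-2\langle W_{ij},G_{ij}-v_{ij}W_{ij}\rangle$. Dominated convergence now gives the identity in (7).

For the sign, let $\Pi$ be the projection onto $\mathcal C_v$. It is a 1-Lipschitz gradient of a convex function. Hence its Jacobian $J$ is almost everywhere symmetric with $0\preceq J\preceq I$. Use bases adapted to the blocks, and let $a$ index an entry of $G$. The cone is invariant under $(t,Y)\mapsto(t,-Y)$, so $\mathbb E\Pi_a=0$. The Gaussian Poincaré inequality and Stein's identity give

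$$\mathbb E\,\Pi_a^2\le\mathbb E\,(J^2)_{aa}\le\mathbb E\,J_{aa}=\mathbb E\,\zeta_a\Pi_a.$$

The first inequality is an equality only for affine functions. But $\Pi_a=\zeta_a$ on $\mathcal C_v$ and $\Pi_a=0$ on its polar, and both cones have interior points. So the inequality is strict. Summing over the entries of block $(i,j)$ proves (7).

(b) Let $G_0$ be the part of $G$ in the blocks of $I_0$. Condition on $g$ and $G-G_0$. At $v$, the objective depends on $G_0$ only through the additive term $\|G_0\|_F^2$. So it has a minimizer $(t,W)$ that does not depend on $G_0$, with $t^2\le g^2+\|G-G_0\|_F^2$. Using this point at $v+s\mathbf 1_{I_0}$ raises the conditional mean by at most $s^2nt^2$.

Put $W'=\sum_{(i,j)\notin I_0}G_{ij}/v_{ij}$. The event $\Omega=\{g\ge1,\ \|W'\|\le1/2\}$ has positive probability. On $\Omega$ we have $\phi(v)=\|G_0\|_F^2$, and we use instead

$$t=g,\qquad W=W'+\frac{G_0}{2\|G_0\|_F}.$$

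This point has cost $(\|G_0\|_F-s/2)^2$. Therefore

$$\Delta(v+s\mathbf 1_{I_0})\le\Delta(v)-s\,\mathbb P(\Omega)\,\mathbb E\|G_0\|_F+O(s^2).\qquad\blacksquare$$

### B. Proof of Lemma 2

(a) Adding rows or columns does not decrease the norm, so assume that no block is empty. For probability vectors $p,q$, put $\mu_{ij}=p_iq_j/w_{ij}^2$ and

$$F(p,q)=\max\sum_{i,j}\sqrt{\mu_{ij}}\;u_i^TG_{ij}\bar u_j,$$

where the maximum is over unit vectors $u_i,\bar u_j$. Then $\|h_w^{-1}(G)\|=\max_{p,q}F(p,q)$.

Unit vectors satisfy $\|u\bar u^T-u'\bar u'^T\|_F^2\le\|u-u'\|^2+\|\bar u-\bar u'\|^2$. So the Sudakov–Fernique inequality compares this process with

$$\sum_i\Big(\sum_j\mu_{ij}\Big)^{1/2}\langle g_i,u_i\rangle+\sum_j\Big(\sum_i\mu_{ij}\Big)^{1/2}\langle\bar g_j,\bar u_j\rangle,$$

where $g_i,\bar g_j$ are independent standard Gaussian vectors. This gives $\mathbb EF(p,q)\le(\Phi_w(p,q)+o(1))\sqrt n$. Each $F(p,q)$ is Lipschitz in $G$, with variance at most $\max w_{ij}^{-2}$.

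Let $\sqrt p$ and $\sqrt q$ range over $\varepsilon$-nets, whose sizes do not depend on $n$. The maximum of $F$ over the nets is at least $(1-2\varepsilon)\|h_w^{-1}(G)\|$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves the first bound.

For the second bound, use

$$\Delta[\mathcal K/\sqrt s]=\mathbb E\min_{t\ge0}\big\{(g-t\sqrt s)^2+\operatorname{dist}^2(G,t\mathcal K)\big\}\tag{11}$$

with $\mathcal K=h_w(\mathcal B)$ and $t=\|h_w^{-1}(G)\|$.

(b) Let $z_0^2$ be the top of the support of the limiting distributions in Fact 1. It is finite by (a), and is the same for both. For real $z>z_0$, equations (8) hold with $x_i,y_j>0$. Multiply them by $p_i$ and $q_j$ and add:

$$2z=\sum_i\Big(\frac{p_i}{x_i}+\alpha_ix_i\sum_j\frac{q_j}{w_{ij}^2}\Big)+\sum_j\Big(\frac{q_j}{y_j}+\bar\alpha_jy_j\sum_i\frac{p_i}{w_{ij}^2}\Big)\ge2\Phi_w(p,q).$$

Hence $z_0\ge\tau(w)$.

Now fix $0<z<z'<\tau(w)$. With probability tending to one, a positive fraction of the singular values of $h_w^{-1}(G)$ exceed $z'\sqrt n$. Also

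$$\operatorname{dist}^2\big(G,z\sqrt n\,h_w(\mathcal B)\big)\ge\min_{i,j}w_{ij}^2\sum_k\big(\sigma_k(h_w^{-1}G)-z\sqrt n\big)_+^2.$$

By (9), $D=\operatorname{dist}(G,z\sqrt n\,\mathcal K_n)$ therefore satisfies $\mathbb ED^2\ge c'n^2$ for some $c'>0$ and all large $n$. Its variance is at most $1$, so $D^2\ge c'n^2/2$ with probability tending to one.

In (11), any $t\le z\sqrt n$ costs at least $D^2$, because $0\in\mathcal K_n$. Any larger $t$ costs at least $(z\sqrt{ns}-|g|)_+^2$. Since $ns=o(n^2)$, the expectation is at least $(z^2-o(1))ns$. Let $z\uparrow\tau(w)$. ∎

### C. Proof of Lemma 3

The matrices $AUC^{-1}$ and $BV\bar C^{-1}$ have orthonormal columns. Hence $S=\operatorname{sgn}(AXB)=AUC^{-1}O\bar C^{-1}V^TB$, and $Y_X=ASB$.

The subgradients are the matrices $A(S+W)B$ with $\|W\|\le1$, $U^TAW=0$ and $WBV=0$. Here $\|S+W\|=1$, and the last two conditions say that $AWB\in\mathcal T^\perp$. This proves the first claim.

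Let $G'$ be the projection of $G$ onto $\mathcal T^\perp$, and put $t=\|A^{-1}G'B^{-1}\|$. Then $tY_X+G'\in t\,\partial f(X)$. Since $t$ is independent of $G-G'$,

$$\delta(f,X)\le\mathbb E\|G-G'-tY_X\|_F^2=r(n+\bar n-r)+\|Y_X\|_F^2\,\mathbb Et^2.$$

Finally $G'=\mathbb E[G\mid G']$, so Jensen's inequality gives $\mathbb Et^2\le\mathbb E\|A^{-1}GB^{-1}\|^2$. ∎

### D. Proof of Proposition 1

Let $S=\operatorname{sgn}h_w(X)$. The columns of $h_w(X)$, $S$ and $h_w(S)$ lie in $\bigoplus_iP_i\mathcal U$, and their rows lie in $\bigoplus_jQ_j\mathcal V$.

The numbers $\pi_{ij}=\|S_{ij}\|_F^2$ have row sums $\|P_iS\|_F^2\le\operatorname{rank}P_iS\le r_i$. Likewise their column sums are at most $\bar r_j$. Thus $\rho^2=\sum\pi_{ij}w_{ij}^2\le T(w)$.

The chain rule gives

$$\partial f_w(X)\supseteq h_w(S)+h_w(\mathcal B),$$

with equality if $\operatorname{rank}S=R=\bar R$. The cone generated by the right side lies in the orthogonal sum $\mathbb Rh_w(S)\oplus\mathcal N$, which has codimension $\kappa$. It is isometric to $\mathcal C_{w/\rho}$. This proves the bound and its equality case.

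Since $0\in\mathcal B$, the value $\Delta(w/\rho)$ is nondecreasing in $\rho$. This gives "$\le$" in (3).

For a split prior, the transportation polytope with margins $(r_i),(\bar r_j)$ has integer vertices. Take an optimal vertex $\pi$, and choose $U,V$ adapted to the blocks. Let $M$ be a permutation matrix with $\pi_{ij}$ ones in block $(i,j)$. Then $h_w(X)$ has rank $r$, $S=X$, and $\rho^2=T(w)$. So equality holds in (3). ∎

### E. Proof of Proposition 2

We have $\kappa=r(n+\bar n)+o(nr)$ and $T(w^{(n)})/r\to T_\infty(w)>0$.

*Upper bound.* We may assume that $w$ is positive. For large $n$ and every $X$, entrywise,

$$\frac{w^{(n)}}\rho\ge\frac{(1-\varepsilon)w}{\sqrt{rT_\infty(w)}}.$$

Apply Proposition 1, Lemma 1(a), and Lemma 2(a) with $s=r$. Then let $\varepsilon\to0$.

*Lower bound for split priors.* For large $n$,

$$\frac{w^{(n)}}{\sqrt{T(w^{(n)})}}\le\frac{w+\varepsilon}{\sqrt{rT_\infty(w)}}.$$

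By (3), Lemma 1(a) and Lemma 2(b), the lower limit is at least $\tau(w+\varepsilon)^2T_\infty(w)$. This tends to $\Psi(w)$ as $\varepsilon\to0$.

*Lower bound in general.* The map $I-P_i$ has rank at most $R-r_i$ on $\mathcal U$. So $\dim(\mathcal U\cap E_i)\ge r_i-(R-r)=r_i-o(r)$, and similarly for $\mathcal V$. Choose $\mathcal U_0\subseteq\mathcal U$ and $\mathcal V_0\subseteq\mathcal V$ of equal dimension $r-o(r)$, each a direct sum of subspaces of the blocks. Let $\mathcal U_1,\mathcal V_1$ be their orthogonal complements in $\mathcal U,\mathcal V$. Fix $X_1$ with column space $\mathcal U_1$ and row space $\mathcal V_1$.

Let $\mathcal Z$ be the space of matrices whose columns are orthogonal to all $P_i\mathcal U_1$ and whose rows are orthogonal to all $Q_j\mathcal V_1$. It is invariant under $h_w$, and it contains every $X_0$ with spaces $\mathcal U_0,\mathcal V_0$. For all positive weights,

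$$f_w(X_1+Z)=f_w(X_1)+f_w(Z)\qquad(Z\in\mathcal Z).$$

Hence $\mathcal D(f_w,X_0+X_1)\supseteq\mathcal D(f_w|_{\mathcal Z},X_0)$. The problem on $\mathcal Z$ is split and has the same limiting ratios, so the previous case applies. ∎

### F. Proof of Theorem 1

The set $\mathcal W=\{v\ge0:T(v)\le1\}$ is compact, because $T(v)\ge v_{ij}^2$. Let $v$ be any minimizer of $\Delta$ on $\mathcal W$.

*Positivity.* Suppose the zero set $I_0$ of $v$ is nonempty. For small $s$, the weights $\big((1-rs^2)v_{ij}^2+s^2\big)^{1/2}$ lie in $\mathcal W$ and equal $v+s\mathbf 1_{I_0}+O(s^2)$. By Lemma 1 they have smaller $\Delta$, a contradiction.

So $v$ is positive, and (7) forces $T(v)=1$. By (3), $m^*=\kappa+\Delta(v)$, and the optimal weights are exactly the positive multiples of such minimizers.

*Pythagorean rule.* Take optimal $x,y$ in (2) for $v$, and put $v'_{ij}=\sqrt{x_i+y_j}$. Then $v'\ge v$ and $T(v')=T(v)$. Strict monotonicity forces $v'=v$.

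*Strict gain.* Suppose $m^\times=m^*$. The matrices of rank at most one in $\mathcal W$ form a compact set. Hence some minimizer $v$ is a product weight, $v_{ij}^2=a_ib_j$. It is also Pythagorean, so

$$(a_i-a_{i'})(b_j-b_{j'})=0\quad\text{for all }i,i',j,j'.$$

Thus $a$ or $b$ is constant. By symmetry, suppose that $v_{ij}$ does not depend on $i$.

Then $\mathcal C_v$ is invariant under all permutations of the $n-r$ rows. So the expectation in (7) equals $d_i\gamma_j$ for some $\gamma_j>0$. Take any $x$ with $\sum_ir_ix_i=0$. Replacing $v_{ij}^2$ by $v_{ij}^2+\varepsilon x_i$ leaves $T$ unchanged, so the derivative of $\Delta$ at $\varepsilon=0$ must vanish. By (7), this derivative is

$$-\Big(\sum_id_ix_i\Big)\sum_j\frac{\gamma_j}{v_{1j}^2}.$$

Hence $(d_i)$ is proportional to $(r_i)$. Then $r_i/n_i$ is constant, contrary to the hypothesis. ∎

### G. Proof of Theorem 2

Put $\xi_i=\sqrt{\alpha_i/\beta_i}$, $\bar\xi_j=\sqrt{\bar\alpha_j/\bar\beta_j}$ and

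$$H=\sum_i\sqrt{\alpha_i\beta_i}+\sum_j\sqrt{\bar\alpha_j\bar\beta_j}.$$

We show that $\Psi(w)\ge H^2$, with equality exactly when $w_{ij}^2$ is proportional to $\xi_i+\bar\xi_j$.

Sinkhorn's theorem [16] says that a positive matrix can be scaled by positive row and column factors to any positive margins with equal totals. So for positive $w$ there are positive probability vectors $p,q$ and $\lambda>0$ such that

$$\pi_{ij}=\lambda\,p_iq_j/w_{ij}^2$$

has margins $\beta,\bar\beta$. Then

$$\tau(w)\ge\Phi_w(p,q)=\frac H{\sqrt\lambda},\qquad T_\infty(w)\ge\sum_{i,j}\pi_{ij}w_{ij}^2=\lambda.\tag{12}$$

This proves $\Psi(w)\ge H^2$.

Since $\pi$ is positive, complementary slackness shows that the second inequality in (12) is tight exactly when $w$ is Pythagorean.

Each term of $\Phi_w$ is a geometric mean of two nonnegative linear functions, so $\Phi_w$ is jointly concave. Thus the first inequality is tight exactly when $\partial\Phi_w/\partial p_i$ is constant in $i$ and $\partial\Phi_w/\partial q_j$ is constant in $j$. Direct calculation gives

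$$2\sqrt\lambda\,p_i\frac{\partial\Phi_w}{\partial p_i}=\sum_j\pi_{ij}(\xi_i+\bar\xi_j),\qquad\lambda p_i=\sum_j\pi_{ij}w_{ij}^2,$$

and likewise for $q_j$. The right sides sum over $i$ to $H$ and $\lambda$. So the first inequality is tight exactly when

$$\eta_{ij}=\xi_i+\bar\xi_j-\frac H\lambda w_{ij}^2$$

satisfies $\sum_j\pi_{ij}\eta_{ij}=0$ for all $i$ and $\sum_i\pi_{ij}\eta_{ij}=0$ for all $j$.

Suppose both inequalities are tight. Then $\eta_{ij}$ is a function of $i$ plus a function of $j$. The vanishing sums give $\sum\pi_{ij}\eta_{ij}^2=0$, so $\eta=0$. Conversely, $w_{ij}^2=\xi_i+\bar\xi_j$ gives $\lambda=H$ and $\eta=0$, so both are tight. This proves the claim.

Now normalize weights by $\max w_{ij}=1$, so that every sequence has a convergent subsequence. Proposition 2 then gives the value of $m^*$, the optimality of $w^*$, and uniqueness.

The same argument gives

$$\frac{m^\times-r(n+\bar n)}{nr}\to\min_{w\text{ product}}\Psi(w).\tag{13}$$

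The minimum is attained because $\Psi$ is continuous and is infinite at weights with a zero entry. It equals $H^2$ exactly when $(\xi_i+\bar\xi_j)$ has rank one, that is, when $\xi$ or $\bar\xi$ is constant. ∎

### H. Proof of Theorem 3

Clearly $m^{\rm gen}\le m^\times$. For the converse, polar decomposition lets us take $A,B\succ0$. Put

$$a_i=\frac{\operatorname{tr}(P_iA^2)}{n_i},\qquad b_j=\frac{\operatorname{tr}(Q_jB^2)}{\bar n_j},\qquad w_{ij}^2=a_ib_j.$$

Scale $A$ and $B$ so that $\max a_i=\max b_j=1$. We construct a hard $X\in\mathcal X$.

*The subspaces.* The normalized trace of $A^2$ on an $r_i$-dimensional subspace of $E_i$ has mean $a_i$ over the Grassmannian. By connectedness it equals $a_i$ on some subspace, and then also on the complement of that subspace in $E_i$. Let $\mathcal U$ be the sum of these subspaces. Choose $\mathcal V$ in the same way.

*The core.* In Lemma 3 every orthogonal $O$ occurs, by taking $M=C^{-1}O\bar C^{-1}$. Let $\Sigma$ be the permutation matrix from Appendix D that attains $T(w)$. Take $O=O_1\Sigma O_2$ with independent Haar block-diagonal orthogonal $O_1,O_2$. Then

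$$\mathbb E\|CO\bar C\|_F^2=\sum_{i,j}\pi_{ij}a_ib_j=T(w).$$

Fix an $O$ for which the squared norm is at least $T(w)$.

*The subdifferential.* Here $\mathcal T^\perp=\mathcal N$. All subgradients have the same component orthogonal to $\mathcal N$. Its squared norm is at least $\|U^TY_XV\|_F^2=\|CO\bar C\|_F^2\ge T(w)$.

Every subgradient $Y$ also satisfies $\begin{pmatrix}A^2&Y\\Y^T&B^2\end{pmatrix}\succeq0$. Let $F,\bar F$ be the compressions of $A^2,B^2$ to $\mathcal U^\perp,\mathcal V^\perp$. Then the $\mathcal N$-component of $Y$ lies in

$$\mathcal K=\Big\{Y'\in\mathcal N:\begin{pmatrix}F&Y'\\Y'^T&\bar F\end{pmatrix}\succeq0\Big\}.$$

As in Appendix D, it follows that

$$\delta(\|A\cdot B\|_*,X)\ge\kappa+\Delta\big[\mathcal K/\sqrt{T(w)}\big].\tag{14}$$

*Averaging.* Fix $t>0$. For block-diagonal orthogonal maps $O_3,O_4$ of $\mathcal U^\perp,\mathcal V^\perp$, choose $Y'\in O_3\mathcal KO_4^T$ with $tY'$ nearest to $G$. The Haar averages of $O_3FO_3^T$ and $O_4\bar FO_4^T$ are the restrictions of $\sum a_iP_i$ and $\sum b_jQ_j$. Averaging the semidefinite constraint shows that the average of $Y'$ lies in $h_w(\mathcal B)$. Convexity of the squared norm and rotation invariance of $G$ now give (9).

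Finally take any sequence of pairs $A,B$, and pass to a subsequence with $a\to a^\infty$, $b\to b^\infty$ and $w\to w^\infty$. Put $w'^2_{ij}=(a_i^\infty+\varepsilon)(b_j^\infty+\varepsilon)$. For large $n$, the semidefinite description gives $h_w(\mathcal B)\subseteq h_{w'}(\mathcal B)$. So (9) holds with the fixed weight $w'$.

Apply Lemma 2(b) to (14) with $s=T(w)$:

$$\liminf\frac{\delta-\kappa}{nr}\ge\tau(w')^2\,T_\infty(w^\infty).$$

As $\varepsilon\to0$ the right side tends to $\Psi(w^\infty)$, which is at least the limit in (13). ∎

### I. Proof of Theorem 4

Take an SVD $N=\sum_\ell\sigma_\ell x_\ell y_\ell^T$, and put

$$A_\ell=\sqrt{\sigma_\ell}\sum_i\frac{x_\ell(i)}{c_i}P_i,\qquad B_\ell=\sqrt{\sigma_\ell}\sum_j\frac{y_\ell(j)}{\bar c_j}Q_j.$$

Let $A=(\sum A_\ell^2)^{1/2}$ and $B=(\sum B_\ell^2)^{1/2}$. They are invertible because $N$ has no zero row or column. We have $h_w(Z)=\sum_\ell A_\ell ZB_\ell$ and $h_{\widehat w}(Z)=AZB$. By Cauchy–Schwarz,

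$$f_w(u\bar u^T)\le\sum_\ell\|A_\ell u\|\,\|B_\ell\bar u\|\le\|Au\|\,\|B\bar u\|.$$

Expand $Z$ into rank-one terms using an SVD of $AZB$. This gives $f_w(Z)\le f_{\widehat w}(Z)$ for all $Z$.

Now let $X=UMV^T\in\mathcal X$. The columns of all the matrices $P_iU/c_i$ together are orthonormal, and so are those of the $Q_jV/\bar c_j$. In these bases $h_w(X)$ is $N\otimes M$, so $f_w(X)=\|N\|_*\|M\|_*$. Also $U^TA^2U=V^TB^2V=\|N\|_*I$, so $f_{\widehat w}(X)$ has the same value.

Hence $\mathcal D(f_{\widehat w},X)\subseteq\mathcal D(f_w,X)$, which gives both claims. ∎

### J. Proof of Theorem 5

Consider any sequence of oblique priors and non-product weights with $r/n\to0$. We find a subsequence on which $(m(w)-m^\times)/(nr)$ is bounded below by a positive number. This proves the first claim, since counterexamples with $c\to0$ would form a sequence with no such subsequence.

Replacing both priors by their complements if necessary, assume $r'/n\to\alpha\in[0,1/2]$. Write $\alpha_1=\alpha$ and $\alpha_2=1-\alpha$.

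Let $u_k,\bar u_k$ be the principal vectors, each family ordered by increasing angle. Let $s_k,\bar s_k$ be the sines of the angles, and take $X=\sum_ku_k\bar u_k^T$. In the orthonormal bases obtained from $P_iu_k$ and $Q_j\bar u_k$, the matrix $h_w(X)$ is the direct sum of the $2\times2$ matrices

$$N_k=\operatorname{diag}(z_k)\,w\,\operatorname{diag}(\bar z_k),\qquad z_k=\Big(\sqrt{1-s_k^2},\,s_k\Big),\quad\bar z_k=\Big(\sqrt{1-\bar s_k^2},\,\bar s_k\Big).$$

Each $N_k$ is invertible, because $\det w\ne0$. So $h_w(X)$ has rank $2r$, and Proposition 1 gives

$$m(w)\ge4r(n-r)-1+\Delta(w/\rho),\qquad\rho^2=\sum_k\|w\circ S_k\|_F^2.$$

Here $S_k=\operatorname{sgn}N_k$ is orthogonal and $\circ$ is the entrywise product.

Pass to a subsequence on which $\Delta(w/\rho)/(nr)\to\Lambda$ and $rw_{ij}^2/\rho^2\to\omega_{ij}$ in $[0,\infty]$. By (10) with $A=B=I$, we have $m^\times\le(6+o(1))nr$. So we may assume $\Lambda<\infty$.

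Discarding all blocks but one can only decrease the distance in $\Delta$. Lemma 2(b), applied to a single block, therefore gives

$$\Lambda\ge\frac{(\sqrt{\alpha_i}+\sqrt{\alpha_j})^2}{\omega_{ij}}\qquad\text{whenever }\alpha_i\alpha_j>0.\tag{15}$$

*Case $\alpha>0$.* The squared entries of $S_k$ form a doubly stochastic $2\times2$ matrix. Hence

$$\rho^2\ge r\min\{w_{11}^2+w_{22}^2,\ w_{12}^2+w_{21}^2\}.$$

So $\omega_{11}+\omega_{22}\le1$ or $\omega_{12}+\omega_{21}\le1$. By (15), the first alternative gives $\Lambda\ge4$, and the second gives $\Lambda\ge2+4\sqrt{\alpha(1-\alpha)}$. This proves (5), and with it the required gap.

*Case $\alpha=0$.* We first show that $\|w\circ S_k\|_F^2\ge w_{22}^2s_k\bar s_k$. Drop the index $k$ and put $Y=w\circ S$. Then

$$s\,(Y\bar z)_2=(NS^T)_{22},\qquad\bar s\,(Y^Tz)_2=(S^TN)_{22}.$$

Cauchy–Schwarz, applied to an SVD of $N$, gives $(NS^T)_{22}(S^TN)_{22}\ge N_{22}^2=w_{22}^2s^2\bar s^2$. Since $z,\bar z$ are unit vectors,

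$$\|Y\|_F^2\ge(Y\bar z)_2\,(Y^Tz)_2\ge w_{22}^2s\bar s.$$

Using (15) for block $(2,2)$, we obtain

$$m(w)\ge n\sum_k(4+4s_k\bar s_k)-o(nr).\tag{16}$$

We compare this with the product weight $w^\circ$ given by $A^2=P_1+3P_2$ and $B^2=Q_1+3Q_2$. At $\alpha=0$, Cauchy–Schwarz gives

$$\sqrt2\,\Phi_{w^\circ}(p,q)=\sqrt{\tfrac{2p_2}3\big(q_1+\tfrac{q_2}3\big)}+\sqrt{\big(p_1+\tfrac{p_2}3\big)\tfrac{2q_2}3}\le1.$$

Hence $\mathbb E\|A^{-1}GB^{-1}\|^2\le(\frac12+o(1))n$ by Lemma 2(a).

In the principal basis, the columns of $A^2UC^{-1}$ are orthogonal. Their squared norms are

$$\frac{1+8s_k^2}{1+2s_k^2}\le1+\gamma s_k,\qquad\gamma=\frac3{\sqrt2}.$$

The same holds for $B^2V\bar C^{-1}$. For every core $M$, the matrix $(O_{k\ell}^2)$ is doubly stochastic. Birkhoff's theorem and the rearrangement inequality give

$$\|Y_X\|_F^2\le\sum_{k,\ell}O_{k\ell}^2(1+\gamma s_k)(1+\gamma\bar s_\ell)\le\sum_k(1+\gamma s_k)(1+\gamma\bar s_k).$$

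By (10) and (16),

$$m(w)-m(w^\circ)\ge n\sum_k\Big[2+4s_k\bar s_k-\tfrac12(1+\gamma s_k)(1+\gamma\bar s_k)\Big]-o(nr).$$

The bracket is affine in each of $s_k,\bar s_k\in[0,1]$, so its minimum is at a corner. The corner values are $3/2$, $(3-\gamma)/2$ and $6-(1+\gamma)^2/2$, all above $0.4$. This gives the required gap. ∎

### K. Proof of (6)

The first formula is Theorem 2. For the second, Theorem 3 and (13) reduce the task to bounding $\Psi$ from below on product weights.

Normalize $w_{22}=1$, and assume by symmetry that $\lambda=w_{12}^2\le w_{21}^2$. Then $w_{11}^2\ge\lambda^2$, so the diagonal coupling gives $T_\infty(w)\ge e+(1-e)\lambda^2$. In (4), take $q=(0,1)$ and $p$ proportional to $((1-e)\lambda,\,e)$. This gives

$$\tau(w)^2\ge\frac{(1-\alpha)(1+\sqrt e)^2}{e+(1-e)\lambda}.$$

With $b=2\sqrt e/(1+\sqrt e)$, we have the identity

$$e+(1-e)\lambda^2-b\big(e+(1-e)\lambda\big)=(1-e)(\lambda-b/2)^2\ge0.$$

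Therefore $\Psi(w)\ge(1-\alpha)(1+\sqrt e)^2\,b=2(1-\alpha)(e+\sqrt e)$. ∎
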